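\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{On the Explicit Construction of Tanner Graphs with Prescribed Degrees and Linear Stopping Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For all $k>j\geq 3$, explicit $(j,k)$-regular Tanner graphs are constructed whose stopping distance is linear in the block length. In particular, this gives explicit asymptotically good $(3,6)$-regular LDPC codes. The codes correct a constant fraction of errors in linear time. Explicit graphs of linear stopping distance are also obtained for every fixed degree distribution, with degrees at least two and positive design rate, for which asymptotically good codes exist at all. The constants obtained are very small.
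\end{abstract}

\section{Introduction}
\label{intro}

Iterative erasure decoding on a Tanner graph \cite{Tan} gets stuck exactly when the erased positions include a stopping set \cite{Di}. A family of graphs therefore guarantees recovery from a constant fraction of erasures precisely when its stopping distance is linear in the block length $n$. Random regular graphs of left degree at least three typically have linear minimum distance, as Gallager showed \cite{Gal}, and linear stopping distance \cite{Or}. However, no efficient way is known to confirm that a sampled graph is one of the good ones. Krishnan and Shankar \cite{KS} proved that computing the stopping distance is NP-hard. Approximating it is also hard \cite{KC,MM}; see \cite{Jia} for the minimum distance of regular codes. This makes it desirable to build graphs that have the degrees a designer wants, together with a proof that they have no small stopping sets.

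The classical tools fall short of this. The tree bound converts girth into stopping distance \cite{Tan,Or2}, but for $(3,6)$-regular graphs it cannot give more than $O(n^{\log 2/\log 10})$. The eigenvalue bounds of \cite{Tan2} are vacuous for long regular codes of positive design rate. Expander constructions do give linear distance, but they dictate the degrees. This is the case for the codes of Sipser and Spielman \cite{SS} and for explicit lossless expanders \cite{CRVW,HLMRZ,AIRT}, whose degrees are large. Alon and Capalbo \cite{AC} constructed irregular graphs of linear stopping distance, known as {\em unique-neighbour expanders}, with design rate $1/22$. Later constructions \cite{AD,HMMP,KRS} reach every rate by taking the left degree sufficiently large. Splitting vertices reduces the degrees, but lowers the rate. To our knowledge, no deterministic polynomial time construction of $(3,6)$-regular graphs was known to give even linear minimum distance.

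In this paper we prove three results.
\begin{itemize}
\item Every protograph with left degrees at least three has explicit lifts with linear stopping distance and girth above any fixed constant (Theorem~\ref{main}). This covers all $(j,k)$-regular graphs with $k>j\geq3$, so left degree three is enough for every rate below one.
\item These codes correct a constant fraction of errors, both in linear time and by linear programming. For each binary memoryless symmetric channel below the belief propagation threshold of the protograph, they can be chosen to have exponentially small block error probability (Theorems~\ref{decode} and~\ref{threshold}).
\item With arbitrary left degrees, a protograph has explicit lifts of linear stopping distance whenever its random lifts have this property with probability bounded away from zero. A degree distribution with degrees at least two and positive design rate has explicit graphs of linear stopping distance whenever it has any graphs of linear minimum distance (Theorems~\ref{proto} and~\ref{degrees}).
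\end{itemize}
The results are asymptotic. The relative distance that we guarantee is far below that of a random graph, and the lengths are far beyond practical ones. If logarithmic girth is required, we obtain only stopping distance $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

As in \cite{Tan,SS,AC} and the replacement product \cite{RVW}, we join many copies of a fixed graph along an expander. The usual analysis needs the fixed graph to have large distance compared with its length. With left degree three, at most two edges of a vertex can stay inside its copy if one is to leave, and codes of column weight two and fixed positive rate have at most logarithmic distance. We get around this by making the fixed graph much larger than the degree of the expander and using each generator of the expander many times. A cycle of the fixed graph may then contain a negligible fraction of the vertices, and still use a constant fraction of the generators. The assignment of generators is in the spirit of edge colourings with many colours on every cycle \cite{NOZ}.

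\section{Background}
\label{background}

A {\em protograph} \cite{Tho} is a finite bipartite multigraph $(L,R,E)$. The elements of $L$ are {\em left vertices} and those of $R$ are {\em checks}. If there are no parallel edges we call it a {\em Tanner graph}. Its code has length $n=|L|$ and consists of the binary words that have even weight on the neighbourhood $N(c)$ of each check $c$. The rate is at least the {\em design rate} $1-|R|/|L|$. The graph is {\em $(j,k)$-regular} if all left degrees are $j$ and all check degrees are $k$.

A check joined to $S\subseteq L$ by exactly one edge is a {\em unique neighbour} of $S$. A {\em stopping set} is a nonempty $S\subseteq L$ with no unique neighbour. The {\em stopping distance} $s(G)$ is the least size of a stopping set of $G$, or $\infty$ if there is none. The support of a nonzero codeword is a stopping set, so the minimum distance is at least $s(G)$.

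A {\em lift} of a protograph over a finite set $V$ is specified by a permutation $\pi_e$ of $V$ for each edge $e$. Its vertex set is $(L\cup R)\times V$. For each edge $e$ from $w\in L$ to $c\in R$ and each $v\in V$, it has an edge from $(w,v)$ to $(c,\pi_ev)$. We call $|V|$ the {\em order} of the lift. Lifting preserves degrees and does not decrease girth, and a lift of a lift is a lift. In a {\em random lift} the permutations are independent and uniform.

A family of Tanner graphs of lengths $n_m\to\infty$, with $n_{m+1}/n_m\to1$, is {\em explicit} if a deterministic algorithm, given $m$ and a vertex, lists the neighbours of that vertex in time polynomial in $\log n_m$. We study the following question.

\begin{problem}
Given a protograph $P$, find an explicit family of lifts of $P$ with stopping distance $\Omega(n)$.
\end{problem}

Two published results are used in the construction. The first is the Lov\'asz local lemma \cite[Ch.~5]{AS}. Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose each event has probability at most $p$ and shares variables with at most $d$ events, itself included. If $3pd\leq1$, then with positive probability none of the events occurs.

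The second is the Margulis--Gabber--Galil expander \cite{GG}, \cite[Thm.~8.2]{HLW}. On $\mathbb Z_m^2$ take the four permutations that send $(y,z)$ to
\[
(y+2z,z),\ (y+2z+1,z),\ (y,z+2y),\ (y,z+2y+1),
\]
and their inverses. For every $m$, the average $T$ of the eight permutation matrices satisfies $\|Tf\|_2^2\leq\frac{25}{32}\|f\|_2^2$ for all $f$ of sum zero.

For a nonnegative vector $x$ indexed by $L$, write $x(S)=\sum_{w\in S}x_w$. The {\em defect} of $x$ at a check $c$ is
\[
D_c(x)=\sum_{w\in N(c)}\max\{0,\ 2x_w-x(N(c))\}.
\]
If $x$ is the indicator of a set $S$, then $D_c(x)$ is $1$ at the unique neighbours of $S$ and $0$ elsewhere. In general, $D_c(x)=0$ means that no entry of $x$ on $N(c)$ exceeds the sum of the others.

\section{Graphs of Linear Stopping Distance}
\label{construction}

Let $P$ be a protograph with at least one left vertex, in which all left degrees are at least three. Let $\Delta\geq3$ be its maximum degree, over both sides. Fix the constants
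\[
\theta=\frac1{8\Delta^2},\qquad
\eta=\Delta^{-2}(48\Delta^2)^{-1/\theta},
\]
and an integer $\tau$ with $(25/32)^\tau\leq\eta/2$. Let $A$ be the set of the $8^\tau$ words of length $\tau$ in the eight permutations above, and put
\[
\ell=|A|^2,\qquad \kappa=4\Delta\ell .
\]
For $m\geq1$ let $V=\mathbb Z_m^2$. Each $a\in A$ acts as a permutation of $V$, but neither $A$ nor the constants depend on $m$.

We begin with two standard facts. The argument for the first is due to Margulis \cite{Mar}.

\begin{lemma}
\label{girth}
For every protograph $Q$ there is a constant $C_Q$ such that, for every $g\geq4$, $Q$ has a lift of girth at least $g$ and order at most $C_Q^{\,g}$. For fixed $Q$, the lift can be built in time polynomial in its size.
\end{lemma}
\begin{proof}
The group $SL_2(\mathbb Z)$ contains free groups of every finite rank. Assign to the edges of $Q$ matrices $X_e$ that freely generate such a group. Let the integer $K$ bound the absolute row sums of all $X_e^{\pm1}$, and put $q=K^g+2$. Lift $Q$ over $SL_2(\mathbb Z_q)$, with $X_e$ acting by left multiplication. The order lies between $q$ and $q^4$.

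A cycle of length less than $g$ in the lift would give a nonempty reduced word of length less than $g$ whose value $X$ is congruent to $I$ modulo $q$. But $X-I$ is a nonzero integer matrix with entries of absolute value at most $K^g+1<q$.
\end{proof}

\begin{lemma}
\label{order}
Every $U\subseteq V$ with $|U|\leq\eta m^2/2$ has a linear order $\preceq$ such that, for each $v\in U$, the set
\[
F_v=\{(a,a')\in A^2: av=a'u\text{ for some }u\in U,\ v\preceq u\}
\]
has at most $\eta|A|^2$ elements.
\end{lemma}
\begin{proof}
The number of quadruples $(v,u,a,a')\in U^2\times A^2$ with $av=a'u$ is $|A|^2\|T^\tau 1_U\|_2^2$. Splitting $1_U$ into a constant vector and a vector of sum zero bounds this by
\[
|A|^2\left(\frac{|U|}{m^2}+\Big(\frac{25}{32}\Big)^{\tau}\right)|U|\leq\eta|A|^2|U|.
\]
If $U$ is nonempty, some $v$ is therefore the first entry of at most $\eta|A|^2$ quadruples. Place it first, and order $U\setminus\{v\}$ by induction.
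\end{proof}

Next we divide the checks into two classes. Number the edges at each left vertex of $P$ as $0,1,2,\dots$. Let $P_1$ be the lift over $\mathbb Z_3$ in which an edge numbered $i$ carries the permutation $z\mapsto z+i$. Call the checks $(c,0)$ {\em outer} and the checks $(c,1)$ and $(c,2)$ {\em inner}. An edge has the class of its check, and lifts of $P_1$ inherit the classes. Every left vertex has at least one outer edge and at least two inner edges.

In a lift of $P_1$ without parallel edges, an {\em inner walk} is a walk $w_1,c_1,w_2,\dots,c_{\ell-1},w_\ell$ with exactly $\ell$ left vertices, in which all $c_i$ are inner, $w_i\neq w_{i+1}$ and $c_i\neq c_{i+1}$. Suppose each outer edge $e$ has a label $a(e)\in A$, and let $F\subseteq A^2$. A left vertex $w$ is {\em $F$-marked} if there are an outer edge $e$ at $w$ and a different edge $e'$ at the same check as $e$ with $(a(e),a(e'))\in F$.

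\begin{lemma}
\label{label}
There is a lift $B$ of $P_1$, without parallel edges, and a labelling of its outer edges with the following property. For every $F\subseteq A^2$ with $|F|\leq\eta|A|^2$ and every inner walk, at most $\theta\ell$ of the terms $w_1,\dots,w_\ell$ are $F$-marked.
\end{lemma}
\begin{proof}
By Lemma~\ref{girth}, take $B$ of girth greater than $2\ell$. Choose the labels independently and uniformly from $A$.

Fix an inner walk and a set $F$. Each $w_i$ is $F$-marked with probability at most $\Delta^2\eta$. This event depends only on the labels at the outer checks adjacent to $w_i$. By the girth condition, the $w_i$ are distinct and no two have a common outer check. The $\ell$ events are therefore independent, and more than $\theta\ell$ of them occur with probability at most
\[
2^\ell(\Delta^2\eta)^{\theta\ell}=(24\Delta^2)^{-\ell}.
\]
There are at most $2^{|A|^2}=2^\ell$ sets $F$. Hence the walk violates the required property with probability at most $p=(12\Delta^2)^{-\ell}$.

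This bad event depends on the labels at no more than $\ell\Delta$ outer checks. These checks have at most $\ell\Delta^2$ left neighbours, and each left vertex lies on at most $\ell\Delta^{2\ell-2}$ inner walks. So the event shares variables with at most $d=\ell^2\Delta^{2\ell}\leq(4\Delta^2)^\ell$ bad events. Since $pd\leq3^{-\ell}$, the local lemma applies.
\end{proof}

The labelled graph $B$ depends only on $P$, and is found once by exhaustive search. For $g\geq4$, let $B_g$ be the lift of $B$ given by Lemma~\ref{girth}, each outer edge having the label of its image in $B$. Inner walks project to inner walks, and a vertex is $F$-marked if and only if its image is. Thus $B_g$ also has the property in Lemma~\ref{label}. It has $\nu_g\leq C^g$ left vertices, where $C>1$ depends only on $P$.

The graph $G_{g,m}$ is the lift of $B_g$ over $V$ with the following edges, for each $v\in V$:
\begin{itemize}
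\item An inner edge from $w$ to $c$ gives an edge from $(w,v)$ to $(c,v)$.
\item An outer edge $e$ from $w$ to $c$ gives an edge from $(w,v)$ to $(c,a(e)v)$.
\end{itemize}
It is a lift of $P$ with girth at least $g$ and length $n=\nu_gm^2$. The left vertices with second coordinate $v$ form the {\em block} $v$. For $U\subseteq V$, let $L_U$ be the union of the blocks in $U$. When $P$ is $(3,6)$-regular, each block with its inner checks is the vertex-edge incidence graph of a $6$-regular graph, and the third edge of each left vertex goes to an outer check.

\begin{observation}
\label{obs}
The neighbours of an inner check lie in one block. If $(w,v)$ and $(w',u)$ are distinct neighbours of an outer check, then the two edges project to distinct edges $e,e'$ at one check of $B_g$, and $a(e)v=a(e')u$.
\end{observation}

Write $D_{\rm in}(x)$ for the sum of the defects of $x$ over the inner checks. The next lemma says that a vector with small inner defect has little weight on marked vertices. Viewing such a vector as a distribution on local configurations is an idea used in the analysis of linear programming decoding \cite{ADS}.

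\begin{lemma}
\label{local}
Let $|F|\leq\eta|A|^2$, and let $Z$ be the set of $F$-marked vertices of $B_g$. Every nonnegative vector $x$ on the left vertices of $B_g$ satisfies
\[
x(Z)\leq\frac{\|x\|_1}{8\Delta}+\ell D_{\rm in}(x).
\]
\end{lemma}
\begin{proof}
Assume $x\neq0$. For an inner check $c$ with $x(N(c))>0$, divide a circle of circumference $x(N(c))$ into arcs of lengths $x_w$, $w\in N(c)$. Let $J_c(w,w')$ be the measure of the set of points of arc $w$ whose antipode lies in arc $w'$. The matrix $J_c$ is symmetric and its row $w$ has sum $x_w$. Its diagonal entries are $\max\{0,2x_w-x(N(c))\}$, so its trace is $D_c(x)$.

Give each inner edge $(w,c)$ the weight $x_w$. The total weight $\mu$ satisfies $0<\mu\leq\Delta\|x\|_1$. Define a Markov chain on the inner edges of positive weight, with a step made of two moves. From $(w,c)$, first move to $(w',c)$ with probability $J_c(w,w')/x_w$. Then move to a uniformly chosen inner edge $(w',c')$ with $c'\neq c$, which exists because $w'$ has at least two inner edges. Both moves preserve the weights. Start the chain in the stationary distribution proportional to the weights, and let $w_1,\dots,w_\ell$ be the left endpoints of its first $\ell$ states.

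At each step, $w'=w$ with probability $D_{\rm in}(x)/\mu$. If this never happens, the chain traces an inner walk, and at most a fraction $\theta$ of the $w_i$ lie in $Z$. On the other hand, by stationarity each $w_i$ lies in $Z$ with probability at least $x(Z)/\mu$. Taking the expected fraction of the $w_i$ that lie in $Z$ gives
\[
x(Z)/\mu\leq\theta+\ell D_{\rm in}(x)/\mu .
\]
Multiply by $\mu$ and use $\theta\mu\leq\|x\|_1/(8\Delta)$.
\end{proof}

We now pass from one block to a small set of blocks.

\begin{lemma}
\label{global}
For every $U\subseteq V$ with $|U|\leq\eta m^2/2$, there is a set $Z\subseteq L_U$ such that:
\begin{itemize}
\item each outer check of $G_{g,m}$ has at most one neighbour in $L_U\setminus Z$;
\item every nonnegative $x$ on the left vertices of $G_{g,m}$ satisfies
$x(Z)\leq x(L_U)/(8\Delta)+\ell D_{\rm in}(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Order $U$ as in Lemma~\ref{order}. Let $Z$ consist of the vertices $(w,v)$ such that $v\in U$ and $w$ is $F_v$-marked.

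Suppose $(w,v)$ and $(w',u)$ are distinct neighbours in $L_U$ of an outer check, named so that $v\preceq u$. The case $u=v$ is allowed. By Observation~\ref{obs}, $(a(e),a(e'))\in F_v$, and so $(w,v)\in Z$. This proves the first claim. For the second, apply Lemma~\ref{local} to each block $v\in U$ with $F=F_v$ and add the inequalities. No inner check is counted twice.
\end{proof}

For a set $S$ of left vertices, let $u_{\rm in}(S)$ and $u_{\rm out}(S)$ count its inner and outer unique neighbours. Let $\sigma(S)$ count the edges from $S$ to outer checks that have at least two neighbours in $S$.

\begin{cor}
\label{key}
If $S$ is a set of at most $\eta m^2/2$ left vertices of $G_{g,m}$, then
\[
\kappa\,u_{\rm in}(S)+u_{\rm out}(S)-\sigma(S)\geq|S|/2 .
\]
\end{cor}
\begin{proof}
Apply Lemma~\ref{global} to the set $U$ of blocks that meet $S$, with $x=1_S$. An outer check with $i\geq2$ neighbours in $S$ has at least $i-1\geq i/2$ neighbours in $S\cap Z$. Hence
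\[
\sigma(S)\leq2\Delta|S\cap Z|\leq|S|/4+\kappa\,u_{\rm in}(S)/2 .
\]
Every left vertex has an outer edge, so $u_{\rm out}(S)+\sigma(S)\geq|S|$. Subtracting twice the first inequality from the second gives the result.
\end{proof}

The main result follows.

\begin{theorem}
\label{main}
Let $P$ be a protograph with all left degrees at least three. There are constants $\alpha>0$ and $C>1$, depending only on $P$, with the following property. For all $g\geq4$ and $m\geq1$, the lift $G_{g,m}$ has girth at least $g$ and length $n=\nu_gm^2\leq C^gm^2$, and every set $S$ of at most $\alpha m^2$ left vertices has at least $\alpha|S|$ unique neighbours. In particular,
\[
s(G_{g,m})>\alpha m^2\geq\alpha C^{-g}n .
\]
The graph can be built deterministically in time polynomial in $n$. For fixed $g$, the family is explicit.
\end{theorem}
\begin{proof}
By Corollary~\ref{key} we may take $\alpha=\min\{\eta/2,1/(2\kappa)\}$. Lemma~\ref{girth} builds $B_g$ in polynomial time. Given $B_g$, the neighbours of a vertex are found with a bounded number of additions and subtractions modulo $m$.
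\end{proof}

Taking $g$ fixed and $P$ complete bipartite, with $k$ left vertices and $j$ checks, we obtain:

\begin{cor}
For all $k>j\geq3$ and every fixed $g$, there is an explicit family of $(j,k)$-regular Tanner graphs with girth at least $g$, rate at least $1-j/k$, and stopping distance and minimum distance $\Omega(n)$.
\end{cor}

Taking instead $g=\lfloor\varepsilon\log_Cm\rfloor$ with $m$ large, so that $n\leq m^{2+\varepsilon}$, we obtain:

\begin{cor}
For every fixed $\varepsilon>0$ and every fixed protograph with left degrees at least three, arbitrarily long lifts with girth $\Omega(\log n)$ and stopping distance at least $n^{1-\varepsilon}$ can be built in deterministic polynomial time.
\end{cor}

\section{Correction of Errors}
\label{decoding}

We keep the assumptions and notation of Section~\ref{construction}, and consider two decoders for $G_{g,m}$.

The first is a weighted variant of the flipping decoder of \cite{SS}. Let $\Phi$ be $\kappa$ times the number of unsatisfied inner checks, plus the number of unsatisfied outer checks. The {\em block flipping decoder} repeatedly flips a subset of a single block whose flipping lowers $\Phi$, and stops when there is no such subset. Running times are measured on a random access machine.

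The second is the {\em linear programming (LP) decoder} of \cite{FWK}. Given a received word $y$, it minimizes $\sum_w(-1)^{y_w}x_w$ over the fundamental polytope of the graph. We need two facts from \cite{FWK}. Its success depends only on the error pattern, and not on the transmitted codeword. Also, the polytope contains $0$, and all its points are nonnegative and have zero defect at every check. Correction of a constant fraction of errors was proved in \cite{FMSSW} for graphs with strong vertex expansion. We use Lemma~\ref{global} in place of that hypothesis.

\begin{lemma}
\label{spread}
Let $x\geq0$ have zero defect at every check of $G_{g,m}$. If $|S|\leq\eta m^2/(2\ell^{2\Delta})$, then $x(S)\leq\frac25\|x\|_1$.
\end{lemma}
\begin{proof}
For $U\subseteq V$, let $U^+$ be the set of all $u$ with $av=a'u$ for some $v\in U$ and $a,a'\in A$. Then $U\subseteq U^+$ and $|U^+|\leq\ell|U|$.

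Suppose $|U|\leq\eta m^2/2$, and take $Z$ from Lemma~\ref{global}. For each vertex of $L_U\setminus Z$ choose an adjacent outer check. These checks are distinct, and their other neighbours lie in $Z\cup L_{U^+\setminus U}$. Since their defects vanish,
\[
x(L_U\setminus Z)\leq\Delta\,x(Z)+\Delta\,x(L_{U^+\setminus U}).
\]
Moreover $(\Delta+1)x(Z)\leq x(L_U)/4$, because $D_{\rm in}(x)=0$. Thus $\frac34x(L_U)\leq\Delta\,x(L_{U^+\setminus U})$, that is,
\[
x(L_{U^+})\geq\Big(1+\frac3{4\Delta}\Big)x(L_U).
\]
Start with the blocks that meet $S$ and apply this $2\Delta$ times, as the bound on $|S|$ permits. We get $\|x\|_1\geq(1+\frac3{4\Delta})^{2\Delta}x(S)\geq\frac52x(S)$.
\end{proof}

\begin{theorem}
\label{decode}
Let $P$ have left degrees at least three. There is $\rho>0$, depending only on $P$, such that for each fixed $g$ and all sufficiently large $m$, both decoders correct every pattern of at most $\rho m^2=\Omega(n)$ errors on $G_{g,m}$. The block flipping decoder takes time $O(n)$.
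\end{theorem}
\begin{proof}
Let $\rho=\min\{\eta/(2\ell^{2\Delta}),\eta/(8\kappa\Delta)\}$. For the LP decoder, assume that the zero word was sent and that the errors form the set $S$. By Lemma~\ref{spread}, the objective $\|x\|_1-2x(S)$ is positive at every nonzero point of the polytope. So $0$ is the unique optimum.

For the block flipping decoder, let $S$ be the current set of errors, and suppose $0<|S|\leq\eta m^2/2$. Unique neighbours of $S$ are unsatisfied, so Corollary~\ref{key} gives $\Phi\geq|S|/2$. Consider flipping the part $S_v$ of $S$ that lies in block $v$. This satisfies all inner checks of that block, and all outer unique neighbours of $S$ adjacent to $S_v$. Any other check that changes is an outer check adjacent to $S_v$ with at least two neighbours in $S$. The decreases in $\Phi$, summed over the choices of $v$, are therefore at least
\[
\kappa\,u_{\rm in}(S)+u_{\rm out}(S)-\sigma(S)>0 .
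\]
Hence some flip lowers $\Phi$, and the decoder does not stop at $S$.

Initially $\Phi\leq\kappa\Delta\rho m^2\leq\eta m^2/8$, and $\Phi$ only decreases. So whenever $|S|\leq\eta m^2/2$ we in fact have $|S|\leq\eta m^2/4$. One flip changes at most $\nu_g$ positions. If $m^2\geq4\nu_g/\eta$, the bound $|S|\leq\eta m^2/2$ therefore holds throughout, and the decoder stops with $S=\emptyset$.

There are $O(n)$ flips. Blocks have bounded size, and each flip affects the checks of boundedly many blocks. A list of the blocks that admit an improving flip can thus be maintained in constant time per flip.
\end{proof}

We turn to random noise. Say that a binary memoryless symmetric channel is {\em below the threshold of $P$} if, in density evolution for belief propagation on $P$, the error probability of every message from a left vertex to a check tends to zero. For the $(3,6)$-regular case this includes all erasure channels with erasure probability at most $0.429$ \cite{RU}.

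Raising the girth costs an exponential factor in the decoding radius of Theorem~\ref{decode}, relative to $n$. The next proof offsets this with the known doubly exponential convergence of belief propagation \cite{Len}.

\begin{theorem}
\label{threshold}
Let $P$ have left degrees at least three, and fix a binary memoryless symmetric channel below its threshold. There are constants $g$ and $t$ such that, on the explicit family $G_{g,m}$, $t$ rounds of belief propagation followed by block flipping have block error probability $e^{-\Omega(n)}$. On an erasure channel, iterative decoding alone, run to completion, achieves this.
\end{theorem}
\begin{proof}
Let $\beta_t$ be the largest Bhattacharyya parameter of a message from a left vertex after $t$ rounds of density evolution. We use the following properties of this parameter \cite[Ch.~4]{RU}. It lies in $[0,1]$, bounds the probability of an error or a tie, and tends to zero with the error probability. It is multiplicative at left vertices and subadditive at checks.

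Each message from a left vertex combines at least two check messages. Hence $\beta_{t+1}\leq(\Delta\beta_t)^2$, or $\Delta^2\beta_{t+1}\leq(\Delta^2\beta_t)^2$. As $\beta_t\to0$, we get $\beta_t\leq e^{-\Omega(2^t)}$. Fix $t\geq1$ with $\beta_tC^{4t+2}\leq\rho/2$, and put $g=4t+2$.

Neighbourhoods of radius $2t$ in $G_{g,m}$ are trees, so density evolution is exact for $t$ rounds. The expected number of wrong or undecided bits is then at most $\beta_tn\leq\rho m^2/2$. Each channel output affects at most $\Delta^{2t+1}$ decisions. By Azuma's inequality \cite[Ch.~7]{AS}, the number exceeds $\rho m^2$ with probability $e^{-\Omega(n)}$. Otherwise, block flipping succeeds by Theorem~\ref{decode}. On an erasure channel, at most $\rho m^2\leq\eta m^2/2$ erasures then remain, and by Corollary~\ref{key} they contain no stopping set.
\end{proof}

\section{Left Vertices of Small Degree}
\label{small}

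Many ensembles of interest have left vertices of degree one or two. We remove them with two operations:
\begin{itemize}
\item {\em Deletion.} Remove a left vertex of degree one, its check, and all edges at that check.
\item {\em Contraction.} Remove a left vertex of degree two whose checks are distinct, and merge the two checks.
\end{itemize}
Contraction reverses the check splitting used in protograph design \cite{Div}. If $P'$ comes from $P$ by one operation, then performing it at every copy of the vertex in a lift $G$ of $P$ gives a lift $G'$ of $P'$ of the same order. For a contraction, we first relabel the copies of the two checks so that the two removed edges carry the identity. If $G$ is a random lift, so is $G'$.

\begin{lemma}
\label{reduce}
If the left degrees of $P$ are at most $\Delta$, then $s(G')\leq s(G)\leq(\Delta+1)s(G')$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of removed left vertices. Each check has at most one edge to $Y$, so a stopping set $S$ of $G$ is not contained in $Y$. We claim that $S\setminus Y$ is a stopping set of $G'$. Only the merged checks need attention. Suppose the two checks of $y\in Y$ together have exactly one edge to $S\setminus Y$. The check with that edge forces $y\in S$, and the other is then a unique neighbour of $S$, a contradiction.

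Conversely, let $S'$ be a stopping set of $G'$. Add to it each $y\in Y$ that has a check with exactly one edge to $S'$ in $G$. For a contraction, the other check of such a $y$ also has an edge to $S'$, since the merged check is not a unique neighbour. The result is therefore a stopping set of $G$, and at most $\Delta|S'|$ vertices were added.
\end{proof}

Apply the operations to $P$ in any order until neither is possible, and call the result $P^\circ$.

\begin{theorem}
\label{proto}
If every left vertex of $P^\circ$ has degree at least three, then $P$ has an explicit family of lifts with stopping distance $\Omega(n)$. Otherwise, for every function $f(M)\to\infty$, a random lift of $P$ of order $M$ has stopping distance at most $f(M)$ with probability tending to one.
\end{theorem}
\begin{proof}
In the first case take the lifts $G_{4,m}$ of $P^\circ$. If $P^\circ$ has no left vertices, take its edgeless lifts of order $m^2$, which have no stopping sets. Undo the operations in reverse order. To undo a contraction, give the two restored edges the identity permutation. To undo a deletion, give the restored edges distinct cyclic shifts. For large $m$ this creates no parallel edges. The family remains explicit, its length remains $\Theta(m^2)$, and by Lemma~\ref{reduce} its stopping distance does not decrease.

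In the second case, some left vertex of $P^\circ$ is isolated, or has degree two with both edges at one check. An isolated vertex is a stopping set. For a vertex with edges $e,e'$ at one check, every cycle of the uniform permutation $\pi_e^{-1}\pi_{e'}$ gives a stopping set whose size is the length of the cycle. For fixed $i$, the probability of having no cycle of length at most $i$ tends to $\exp(-1-\frac12-\dots-\frac1i)$ as $M\to\infty$ \cite{AT}. This limit tends to zero with $i$. By Lemma~\ref{reduce}, passing back to $P$ costs only a constant factor.
\end{proof}

When only the degrees are prescribed, we can compare with all graphs, and not just with random ones. A Tanner graph {\em has the degree distribution of $P$} if its numbers of left vertices and of checks of each degree are those of $P$ times one common factor. The implication from (c) to (a) below follows the ideas of Tillich and Z\'emor \cite{TZ} and Otmani, Tillich and Andriyanova \cite{OTA}, and is proved here for completeness.

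\begin{theorem}
\label{degrees}
Let $P$ have positive design rate and all degrees at least two. The following are equivalent.
\begin{itemize}
\item[(a)] $P$ has fewer left vertices of degree two than checks.
\item[(b)] There is an explicit family of Tanner graphs with the degree distribution of $P$ and stopping distance $\Omega(n)$.
\item[(c)] There is an infinite family of Tanner graphs with the degree distribution of $P$ and minimum distance $\Omega(n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and rewire $P$ without changing any degree. Join the $i$th left vertex of degree two to the $i$th and $(i+1)$st checks. This uses at most two edges at each check. Place the other edges arbitrarily. All left vertices of degree two can now be contracted, and those that remain have degree at least three. Theorem~\ref{proto} gives (b). Clearly (b) implies (c).

Suppose (a) fails. Consider a Tanner graph with the degree distribution of $P$, with $r$ checks, length $n=(1+\gamma)r$ and maximum degree $\Delta$. Here $\gamma>0$ and $\Delta$ are fixed. Let $H$ be the multigraph on the checks whose edges are the left vertices of degree two. It has at least $r$ edges, and its cycles are codewords. Fix a large integer $t$ and let $r\to\infty$. Call a component of $H$ {\em small} if it has fewer than $t$ vertices.

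If a small component contains a cycle, the minimum distance is less than $t$. So assume that all small components are trees. If there are at least $r/t$ of them, removing them leaves a multigraph of average degree at least $2+2/t$. By the Moore bound for irregular graphs \cite{AHL}, it has a cycle of length $O(t\log r)$.

Otherwise, take a spanning forest of $H$, and repeatedly cut an edge whose removal leaves at least $t$ vertices on each side. This produces at most $2r/t$ trees. Each has a vertex whose removal leaves only parts with fewer than $t$ vertices, so each has at most $\Delta t$ vertices. At least $\gamma r$ left vertices are not edges of these trees. Put $h=\lceil4r/(t\log_2t)\rceil$. For large $t$ and $r$, the number of $h$-subsets of those vertices is at least
\[
(\gamma r/h)^h\geq t^h>2^{2r/t}.
\]
Two of the subsets therefore have syndromes of equal parity on every tree. Their symmetric difference is nonempty. Its syndrome has even weight on every tree and is nonzero on at most $2h\Delta$ trees. An even set of vertices of a tree is the syndrome of some set of its edges. Adding these edges gives a nonzero codeword of weight at most $2h(1+\Delta^2t)=O(\Delta^2r/\log t)$.

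In every case the relative minimum distance is at most $O(\Delta^2/\log t)+o(1)$. Since $t$ can be arbitrarily large, (c) fails.
\end{proof}

\end{document}
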